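# Normal approximation of a kernel matrix for dimension reduction with arbitrary response distributions and bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Lu and Wen (2018) estimate the central subspace from a kernel matrix built from products of the predictors with a kernel function of the response. Their limit theorem assumes smooth densities, eight moments and a bandwidth $n^{-1/2}\ll h\ll n^{-1/4}$. We prove a normal approximation for the same estimator, in fixed dimension, for every deterministic bandwidth sequence and every distribution whose predictors have four moments and a nonsingular covariance. The response may be discrete or singular, or have an unbounded density. The centering and scale are explicit and depend on the bandwidth, and the approximating normal law may be degenerate. When conditional eighth moments are bounded, the error for smooth test functions is $O(n^{-1/10})$ uniformly over response distributions and bandwidths, and this exponent is exact. For a bounded response density, under the linearity condition, we give necessary and sufficient conditions for the original root-$n$ conclusion. We also find the smoothness threshold for root-$n$ estimation of its target.

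*Key words and phrases.* Central subspace, kernel function, normal approximation, small bandwidth, unbounded density, U-statistic.

## 1 Introduction

Regression problems with many predictors often become tractable when the predictors are replaced by a few linear combinations. Let $X\in\mathbb R^p$ and let $Y$ be a real response. Sufficient dimension reduction (Cook, 1998) looks for a $p\times d$ matrix $B$ such that
$$Y\perp\!\!\!\perp X\mid B^\tau X,\tag{1.1}$$
where $\tau$ denotes transposition. The smallest column space $S(B)$ with this property, when it exists, is the central subspace.

Many estimators of this space are eigenvectors of a sample kernel matrix. For sliced inverse regression (Li, 1991), asymptotic normality of that matrix was studied by Hsing and Carroll (1992) for slicing, by Zhu and Fang (1996) for kernel smoothing, and by Da Veiga, Loubes and Solís (2017) for an efficient series estimator. These results impose regularity on the inverse regression curve or on the densities. Other methods, such as cumulative slicing (Zhu, Zhu and Feng, 2010), change the matrix so that no smoothing is needed.

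Zhang, He, Lu and Wen (2018), abbreviated ZHLW below, proposed a matrix $\hat V_h$ based on $E\{XK_h(Y-y)\}$. Their main result, Theorem 2.3, states that $\sqrt n(\hat V_h-V_B)$ is asymptotically normal for a fixed matrix $V_B$. It assumes twice differentiable densities, $E|X|^8<\infty$, $nh^4\to0$ and $nh^2\to\infty$. These restrictions matter, because $V_B$ involves the cube of the response density and is infinite even in one of their simulation models.

This paper gives the following results, for fixed $p$ and deterministic $h$.

1. If $X$ has four moments and a nonsingular covariance, then $\hat V_h$ has a normal approximation on an explicit scale, around an explicit center. This holds uniformly in $h>0$, whatever the law of $Y$ (Theorem 2.2). The normal law may be degenerate.
2. If $E(|X|^8\mid Y)$ is bounded, the worst-case error for smooth test functions has exact order $n^{-1/10}$. For a bounded response density and $E|X|^8<\infty$, the error is $O(n^{-1/2})$ at all bandwidths (Theorem 2.3).
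3. For a bounded response density, under the linearity condition, we characterize the vanishing bandwidths for which the conclusion of ZHLW holds. Deleting diagonal terms lowers the required smoothness to a threshold below which no estimator is uniformly root-$n$ consistent (Theorems 2.4 and 2.5).
4. Under the linearity condition and an eigenvalue gap, the approximation extends to the estimated directions (Theorem 2.6). In model (3.2) of ZHLW, with their bandwidth, the exact rate is $n^{-5/12}$.

The closest results on a wide range of bandwidths concern other statistics. Jammalamadaka and Janson (1986), Penrose (2003) and Döbler and Peccati (2019) treat U-statistics of shrinking range, with applications to samples from regular densities. Cattaneo, Crump and Jansson (2014) treat density-weighted average derivatives under smoothness conditions. Kankanala and Zinde-Walsh (2024) allow singular distributions for a quadratic test statistic, under conditions on the distribution and bandwidth. To our knowledge, neither a bound that is uniform over response laws and bandwidths nor the exponent $1/10$ has appeared before.

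Our proof combines the resampling form of Stein's method (Chatterjee, 2008; Lachièze-Rey and Peccati, 2017) with a count of connected configurations in the spirit of Janson (1988). The smoothness results adapt known ideas on integral functionals. These are the deletion of diagonal terms (Hall and Marron, 1987), the doubling of smoothness in the bias (Giné and Nickl, 2008), and mixture lower bounds (Birgé and Massart, 1995; Robins et al., 2009). For equal smoothness, the threshold is the familiar $1/4$ of Bickel and Ritov (1988) and Kerkyacharian and Picard (1996).

Section 2 presents the population quantities, the estimators and the theorems. Section 3 treats two irregular responses, and Section 4 is a short discussion. Proofs are collected in the Appendix.

## 2 Methodology development

### 2.1 The population level

We take $EX=0$ without loss of generality. Write $\Sigma=\operatorname{Var}(X)$, $v^{\otimes2}=vv^\tau$ and $K_h=h^{-1}K(\cdot/h)$, and let $|\cdot|$ be the Euclidean or Frobenius norm. The population kernel matrix of ZHLW is defined by
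$$r_h(y)=E\{XK_h(Y-y)\},\qquad D_h=E\{r_h(Y)^{\otimes2}\},\qquad V_h=\Sigma^{-1}D_h\Sigma^{-1}.$$
When $Y$ has a density $g$, their limiting target is given by
$$r(y)=E(X\mid Y=y)g(y),\qquad D_B=\int r^{\otimes2}g\,dy,\qquad V_B=\Sigma^{-1}D_B\Sigma^{-1}.$$

Conditions (A1) and (A2) below are assumed throughout. The others are used only where stated.

- **(A1)** $E|X|^4<\infty$ and $\Sigma$ is positive definite.
- **(A2)** $K$ is bounded, symmetric and zero outside $[-1,1]$, with $\int K=1$ and $K(0)>0$.
- **(A3)** Model (1.1) holds for a matrix $B$ of rank $d$ with $1\le d<p$, and $E(X\mid B^\tau X)=\Sigma B(B^\tau\Sigma B)^{-1}B^\tau X$.
- **(A4)** $Y$ has a bounded density $g$.
- **(A5)** $g$ and $|r|$ are bounded by $L$. For some $\alpha,\beta\in(0,1]$ and all $|u|\le1$,
$$\|r(\cdot+u)-r\|_{L^2}\le L|u|^\alpha,\qquad\|g(\cdot+u)-g\|_{L^2}\le L|u|^\beta.$$
We then write $t=\alpha+\min(\alpha,\beta)$.

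The requirement $K(0)>0$ is needed only for the sharpness statements and the examples.

**Proposition 2.1.**

1. *Under (A3), the columns of $V_h$ lie in $S(B)$ for every $h>0$ and every law of $Y$.*
2. *Under (A5), $|D_h-D_B|\le Ch^t$ for $h\le1$, where $C$ depends only on $K$ and $L$.*

Part (1) is Li's (1991) observation. It shows that $V_h$ is a meaningful target even when $V_B$ does not exist.

### 2.2 Estimation procedures and asymptotic results

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with $n\ge3$. Denote the sample mean and covariance by $\bar X$ and $\hat\Sigma$, and put $K_{il}=K_h(Y_i-Y_l)$. The estimator of ZHLW is
$$\hat V_h=\hat\Sigma^{-1}\hat D_h\hat\Sigma^{-1},\qquad\hat D_h=\frac1{n^3}\sum_{i,j,l}(X_i-\bar X)(X_j-\bar X)^\tau K_{il}K_{jl}.$$
A generalized inverse is used if $\hat\Sigma$ is singular. We also consider $\tilde V_h$, defined in the same way but averaging only over triples of distinct indices.

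Put
$$\hat T=\frac1{n^3}\sum_{i,j,l}X_iX_j^\tau K_{il}K_{jl},\qquad\bar D_h=E\hat T,\qquad\kappa=\frac1{n^3}\sum_{i,j,l}E(X_iK_{il}K_{jl}).$$
The center of $\hat V_h$ is $\bar V_h=\Sigma^{-1}\bar D_h\Sigma^{-1}$. With $c_n=(n-1)(n-2)/n^2$,
$$\bar D_h=c_nD_h+\frac{n-1}{n^2}E\{X_1^{\otimes2}K_{12}^2+2K_h(0)X_1X_2^\tau K_{12}\}+\frac{K_h(0)^2}{n^2}\Sigma.\tag{2.1}$$
Let $u_i=\kappa+\bar D_h\Sigma^{-1}X_i$. Expanding in $\bar X$ and $\hat\Sigma$ gives the centered statistic
$$\hat{\mathcal L}=\Sigma^{-1}\Big\{\hat T-\bar D_h-\frac1n\sum_i(X_iu_i^\tau+u_iX_i^\tau-2\bar D_h)\Big\}\Sigma^{-1}.\tag{2.2}$$
Define $\tilde{\mathcal L}$ in the same way from averages over distinct indices. In that case $\bar D_h$ becomes $D_h$.

The scale is determined by the local mass of the response. Let
$$A=(1+|X|^2)^{1/2},\qquad\gamma_h=\frac{n^{-1}+P(|Y'-Y|\le8h\mid Y)}{h},\qquad\sigma_n^2=\frac1nE(\gamma_h^4A^4),$$
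where $Y'$ is an independent copy of $Y$. Let $\hat{\mathcal H}_n$ and $\tilde{\mathcal H}_n$ be centered Gaussian matrices with the covariances of $\hat{\mathcal L}/\sigma_n$ and $\tilde{\mathcal L}/\sigma_n$.

To describe these covariances, put $\eta_h(y)=E\{K_h(Y-y)r_h(Y)\}$ and
$$\phi_h=\eta_h(Y)-E\eta_h(Y)-D_h\Sigma^{-1}X,$$
$$\psi_h=\Sigma^{-1}\{X\phi_h^\tau+\phi_hX^\tau+r_h(Y)^{\otimes2}-D_h\}\Sigma^{-1},\qquad\rho_n=\frac{E(\gamma_h^3A^4)}{nh\,E(\gamma_h^4A^4)}.$$

Finally, let $d_3(\xi,\xi')=\sup_\varphi|E\varphi(\xi)-E\varphi(\xi')|$. The supremum is over functions that are bounded by one, together with their partial derivatives up to order three. This distance metrizes weak convergence.

**Theorem 2.2.** *Assume only (A1) and (A2).*

1. *The covariances of $\hat{\mathcal H}_n$ and $\tilde{\mathcal H}_n$ are bounded uniformly in $n$ and $h$. As $n\to\infty$,*
$$\sup_{h>0}d_3\Big(\frac{\hat V_h-\bar V_h}{\sigma_n},\hat{\mathcal H}_n\Big)\to0,\qquad\sup_{h>0}d_3\Big(\frac{\tilde V_h-V_h}{\sigma_n},\tilde{\mathcal H}_n\Big)\to0.\tag{2.3}$$
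2. *Each of $\hat{\mathcal L}$ and $\tilde{\mathcal L}$ differs from $n^{-1}\sum_i\psi_h(X_i,Y_i)$ by a term with second moment at most $C\rho_n\sigma_n^2$. Moreover,*
$$|\bar V_h-V_h|\le C(nh)^{-1}E(\gamma_hA^2).$$

The theorem includes bandwidths for which $\rho_n$ does not vanish, where it does not rely on a linear representation.

Degenerate limits cannot be excluded. For example, under (A3), take a binary response, a small $h$ and $e\perp S(B)$. Then $e^\tau\hat V_he$ is the square of an asymptotically centered normal variable, on a scale finer than $\sigma_n$. Theorem 2.4 and Section 3 identify the limit in regular and irregular cases.

We next bound the error. Put
$$\Delta_n=\frac{\{E(\gamma_h^8A^8)\}^{1/2}}{\sqrt n\,E(\gamma_h^4A^4)}.$$

**Theorem 2.3.** *Assume also that $E|X|^8<\infty$.*

1. *For each $n$ and $h$, both distances in (2.3) are at most $C\Delta_n$. Here $C$ depends only on $p$, $K$, $|\Sigma^{-1}|$ and $EA^8$.*
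2. *If $E(A^8\mid Y)\le C_0$, then $\Delta_n\le C_0^{1/2}C'n^{-1/10}$ for every $h$ and every law of $Y$, where $C'$ is an absolute constant.*
3. *Under (A4), $\sup_{h>0}\Delta_n=O(n^{-1/2})$.*
4. *The exponent in (2) is exact. For $p\ge2$, there are bandwidths $h_n$ and laws $P_n$ satisfying (A3), with $\Sigma=I_p$ and a common $C_0$, for which the following holds. For all large $n$, the $d_3$ distance from $(\hat V_h-\bar V_h)/\sigma_n$ to every centered Gaussian law is at least $cn^{-1/10}$.*

We now return to the target $V_B$. Under (A4), define $\psi_0$ by replacing $(r_h,\eta_h,D_h)$ in $\psi_h$ with $(r,gr,D_B)$. Let $\mathcal H$ be the centered Gaussian matrix with the covariance of $\psi_0$.

**Theorem 2.4.** *Assume (A4) and $h\to0$.*

1. *If $nh\to\infty$, then $\sqrt n(\hat V_h-\bar V_h)$ and $\sqrt n(\tilde V_h-V_h)$ both converge in law to $\mathcal H$.*
2. *Under (A3), $\sqrt n(\hat V_h-V_B)\xrightarrow{L}\mathcal H$ if and only if*
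$$nh^2\to\infty\quad\text{and}\quad\sqrt n(D_h-D_B)\to0.$$
3. *Under (A5), $\sqrt n(\tilde V_h-V_B)\xrightarrow{L}\mathcal H$ whenever $nh\to\infty$ and $nh^{2t}\to0$. The choice $h=(\log n)/n$ works for every $t>1/2$. For $t\ge1/2$, the choice $h=1/n$ gives $\tilde V_h-V_B=O_P(n^{-1/2})$, uniformly over laws with common bounds on $L$, $EA^4$ and $|\Sigma^{-1}|$.*

To compare with ZHLW, we read the derivatives in their condition (A1) as derivatives in $y$, which their bias expansion requires. Then $r$ and $g$ are integrable and have bounded second derivatives. They are therefore bounded and have square-integrable first derivatives, so (A5) holds with $t=2$. Their Theorem 2.3 follows from part (2) and Proposition 2.1.

Two details of their statement need correction. The terms due to $\bar X$ and $\hat\Sigma$ should have the signs shown in (2.2). Their assumption of a nonsingular limiting covariance should be dropped, because $e^\tau\mathcal He=0$ for $e\perp S(B)$.

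The threshold $t=1/2$ cannot be lowered by any estimator.

**Theorem 2.5.** *Let $p\ge2$ and $t<1/2$. There are $L,c>0$ such that, for every $n$ and every estimator $\check V$,*
$$\sup_PP\{|\check V-V_B|\ge cn^{-2t/(2t+1)}\}\ge1/4.$$
*The supremum is over laws that satisfy (A5), have $X\sim N(0,I_p)$, and satisfy (A3) with $B$ equal to the first coordinate vector.*

For the directions, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $V_h$, with orthonormal eigenvectors $b_j$. Fix $k\le d$ and put
$$\ell_n=\lambda_k-\lambda_{k+1},\qquad R_h=\sum_{j\le k}\lambda_j^{-1}b_j^{\otimes2}.$$
Let $\hat P$ and $\tilde P$ be the projections onto the $k$ leading eigenvectors of $\hat V_h$ and $\tilde V_h$.

**Theorem 2.6.** *Assume (A3) and $\ell_n/\sigma_n\to\infty$. For every $e\perp S(B)$,*
$$d_3\big(\ell_n\sigma_n^{-1}\tilde Pe,\ \ell_nR_h\tilde{\mathcal H}_ne\big)\to0.$$
*The same holds for $\hat P$ and $\hat{\mathcal H}_n$ if $(nh)^{-1}E(\gamma_hA^2)=o(\sigma_n)$.*

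*In particular, suppose that (A3) and (A4) hold, $h\to0$, $nh\to\infty$, and $k=\operatorname{rank}V_B\ge1$. Then $\sqrt n\,\tilde Pe\xrightarrow{L}V_B^+\mathcal He$, where $V_B^+$ is the Moore–Penrose inverse. The same limit holds for $\hat P$ if $nh^2\to\infty$.*

Thus root-$n$ normality of the directions, the subject of Theorem 2.5 of ZHLW, needs neither smoothness nor $nh^4\to0$.

## 3 Examples

The following examples are analytic. No simulations are reported.

**Example 1.** Model (3.2) of ZHLW is
$$Y=\sin(b_0^\tau X+\varepsilon),\qquad b_0=(1,-1,0,\dots,0)^\tau/\sqrt2.$$
The coordinates of $X$ are independent $t(8)$ variables, and $\varepsilon\sim N(0,1)$ is independent of $X$. They use $K(u)=(15/16)(1-u^2)^2I(|u|<1)$ and $h=n^{-1/3}$. Let $\hat b$ be the leading unit eigenvector of $\hat V_h$, signed so that $b_0^\tau\hat b\ge0$.

**Proposition 3.1.** *In this example, $\int|r|^2g\,dy=\infty$. For each unit vector $e\perp b_0$, there is a sequence $\omega_n\asymp n^{-5/12}$ such that $e^\tau\hat b/\omega_n\xrightarrow{L}N(0,1)$.*

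The estimated direction is therefore asymptotically normal, but it is not root-$n$ consistent.

**Example 2.** Suppose that $Y$ has at least one atom, as a censored response does, and let $h\to0$ at any speed. Put $a(y)=P(Y=y)$ and $m(y)=E\{XI(Y=y)\}$. By dominated convergence, pointwise and boundedly,
$$h\gamma_h\to a(Y),\qquad hr_h\to K(0)m,\qquad h^2\eta_h\to K(0)^2am.$$
Hence $h^2\sigma_n\asymp n^{-1/2}$, $\rho_n\to0$, and $h^2\psi_h$ converges in $L^2$. By Theorem 2.2, $\sqrt n\,h^2(\hat V_h-V_h)$ has a centered Gaussian limit. Also,
$$h^2D_h\to K(0)^2\sum_ya(y)m(y)^{\otimes2},$$
so the continuous part of the response does not enter the limiting target.

## 4 Discussion and further research

Normal approximation of this kernel matrix requires no regularity of the response. Regularity determines the scale, and it determines whether the center can be replaced by $V_B$.

Several questions are not addressed here. We do not derive finer limits in degenerate directions, which tests of dimension would need. We do not estimate the limiting covariance or give a bound in Kolmogorov distance. For $t<1/2$ we prove only a lower bound. Data-dependent bandwidths and growing $p$ are also left for future work.

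## Appendix

Write $\xi_i=(X_i,Y_i)$ and
$$\Lambda=nh\gamma_h,\qquad s^2=nE(\Lambda^4A^4)=n^6h^4\sigma_n^2,\qquad z=s/\sqrt n.$$
Then $1\le\Lambda\le n+1$ and $z\ge1$. Unless stated otherwise, constants depend only on $p$, $K$, $|\Sigma^{-1}|$ and $EA^4$. For any function $f\ge0$, conditioning on $\xi_1$ gives
$$n^vE\{f(\xi_1);\ \operatorname{diam}(Y_1,\dots,Y_v)\le8h\}\le nE\{f(\xi)\Lambda^{v-1}\}.\tag{A.1}$$

### A.1 Proof of Proposition 2.1

Under (A3), $E(X\mid Y)=E\{E(X\mid B^\tau X)\mid Y\}$ lies in $\Sigma S(B)$. So does $r_h(y)$, which proves (1).

For (2), note that $r_h=K_h*r$ and
$$D_h-D_B=\int(r_h-r)^{\otimes2}g+J+J^\tau,\qquad J=\int(r_h-r)(gr)^\tau.$$
The first term is $O(h^{2\alpha})$. Write $\nabla_uf=f(\cdot+u)-f$. Symmetry of $K$ gives
$$J=-\frac12\int K_h(u)\int\nabla_ur\,\{\nabla_u(gr)\}^\tau\,dy\,du.$$
Since $\|\nabla_u(gr)\|_{L^2}\le2L^2|u|^{\min(\alpha,\beta)}$, the Cauchy–Schwarz inequality gives $|J|\le Ch^t$. ∎

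### A.2 Three lemmas

Take six independent copies of the sample, and call $i$ the *label* of each copy of $\xi_i$. A *block* $S$ is a set of one, two or three of these variables with distinct labels. For a weight $a=a(\xi)\ge0$, put
$$w_S=z^{(3-|S|)/2}\,I\{\operatorname{diam}(Y_u:u\in S)\le2h\}\max_{u\in S}a_u^2,\qquad Z_a=a^2(\Lambda^2+z).$$
Call a tuple of blocks *linked* if the graph that joins blocks with a common label is connected.

**Lemma A.1.** *For $1\le q\le4$, the sum of $E(w_{S_1}\cdots w_{S_q})$ over linked tuples is at most $CnEZ_a^q$.*

*Proof.* There are boundedly many patterns of coincidences among labels and copies. Fix one. Group the blocks into clusters, which are the connected components under sharing of variables. Distinct clusters are independent.

Consider a cluster with $k$ blocks and $v$ variables. Then $v-1\le\sum(|S|-1)$. The product of its weights vanishes unless its responses have diameter at most $2kh\le8h$. Bound the product of the maxima by $\sum_ua_u^{2k}$. By (A.1), the expectation of the product is at most
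$$vn^{1-v}E\{a^{2k}z^{\sum(3-|S|)/2}\Lambda^{\sum(|S|-1)}\}\le vn^{1-v}EZ_a^k.$$

Suppose there are $m$ clusters, with $k_j$ blocks and $v_j$ variables. Since the tuple is linked, it uses at most $\sum_jv_j-(m-1)$ labels. The pattern therefore contributes at most $Cn\prod_jEZ_a^{k_j}$. By Hölder's inequality this is at most $CnEZ_a^q$. ∎

**Lemma A.2.** *Let $H=\sum_S(f_S-Ef_S)$, summed over the blocks of the first sample. Here $f_S$ is a function of the variables in $S$, with values in a fixed Euclidean space, and $|f_S|\le Cw_S$. Let $N$ be centered Gaussian with the covariance of $H/s$. Then $E|H|^2\le CnEZ_a^2$ and*
$$d_3(H/s,N)\le C\frac{(nEZ_a^4)^{1/2}}{s^2}\Big\{1+\frac{(nEZ_a^2)^{1/2}}s\Big\}.$$

*Proof.* We may assume that the moments in each bound are finite. Let $H^{(i)}$ be $H$ with $\xi_i$ replaced by its second copy. Put
$$\delta_i=H-H^{(i)},\qquad M_i=E(\delta_i\mid\xi_1,\dots,\xi_i),\qquad T=\sum_iM_i\delta_i^\tau.$$
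The $M_i$ are the martingale differences of $H$, and $ET=\operatorname{Var}H$. Lemma A.1 gives $\sum_iE|\delta_i|^q\le CnEZ_a^q$ for $q=2,4$. The case $q=2$ proves the first claim.

Take $N$ independent of the samples and set $\Psi(u)=E\varphi(\sqrt u\,H/s+\sqrt{1-u}\,N)$. Each $M_i$ is orthogonal to every bounded function of $(H^{(i)},N)$. In $\Psi'(u)$, write $H=\sum_iM_i$ and subtract from $\nabla\varphi$ its value with $H^{(i)}$ in place of $H$. Taylor's formula and Gaussian integration by parts then give
$$|\Psi'(u)|\le Cs^{-2}E|T-ET|+Cs^{-3}\sum_iE(|M_i||\delta_i|^2).$$
By the inequalities of Jensen and Hölder, the last sum is at most $C(nEZ_a^2)^{1/2}(nEZ_a^4)^{1/2}$.

It remains to bound the variance of $T$. Denote the third copies by $\xi_i''$ and put
$$\delta_i^*=H(\xi_1,\dots,\xi_i,\xi''_{i+1},\dots,\xi''_n)-H(\xi_1,\dots,\xi_{i-1},\xi''_i,\dots,\xi''_n).$$
Then $T$ is the conditional expectation of $T^*=\sum_i\delta_i^*\delta_i^\tau$ given the first two samples. The variable $T^*$ is a sum of products $\pm f_Sf_{S'}^\tau$ over blocks with a common label, and each pair occurs boundedly often.

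Two such products are independent unless their four blocks are linked. In that case their covariance is at most
$$CE(w_{S_1}w_{S_2}w_{S_3}w_{S_4})+CE(w_{S_1}w_{S_2})E(w_{S_3}w_{S_4}).$$
The second term has the form of the first after $S_3$ and $S_4$ are moved to the last three copies. Lemma A.1 now gives $E|T-ET|^2\le CnEZ_a^4$. Integrating the bound on $\Psi'$ over $[0,1]$ completes the proof. ∎

From now on $Z=Z_A$. The definitions give
$$EZ\le Cz,\qquad nEZ^2\le Cs^2.\tag{A.2}$$

**Lemma A.3.** *We have $E\min\{1,|\hat V_h-\bar V_h-\hat{\mathcal L}|/\sigma_n\}\le Cn^{-1/2}$. Also, $n^3h^2\hat{\mathcal L}$ has the form of $H$ in Lemma A.2 with $a=A$. The same statements hold for $\tilde V_h$, $V_h$ and $\tilde{\mathcal L}$.*

*Proof.* Let $\mathbf T$ collect the averages of $X_iX_j^\tau K_{il}K_{jl}$, $X_iK_{il}K_{jl}$ and $K_{il}K_{jl}$. Group the terms by their sets of indices. This gives $n^3h^2\mathbf T=\sum_Sf_S$ with $|f_S|\le Cw_S$. Lemmas A.1 and A.2 and (A.2) yield
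$$|E\mathbf T|\le C\sqrt n\,\sigma_n,\qquad E|\mathbf T-E\mathbf T|^2\le C\sigma_n^2.$$
After multiplication by $n^3h^2$, each correction term in (2.2) is therefore a centered function of one observation, bounded by $CzA^2$. This proves the assertion about the form of $\hat{\mathcal L}$.

Let $\theta=(\bar X,\ n^{-1}\sum_iX_i^{\otimes2}-\Sigma)$, so that $E|\theta|^2\le C/n$. For $|\theta|\le c$ we have $\hat V_h=\Phi(\theta)\mathbf T$, where $\Phi(\theta)$ is a linear map depending smoothly on $\theta$. Moreover,
$$\bar V_h+\hat{\mathcal L}=\Phi(0)\mathbf T+\Phi'(0)[\theta]E\mathbf T.$$
On $\{|\theta|\le c\}$, the remainder is at most $C\{|\theta|^2|E\mathbf T|+|\theta||\mathbf T-E\mathbf T|\}$. This has mean at most $C\sigma_nn^{-1/2}$. The complementary event has probability at most $C/n$.

The proof for distinct indices is identical, since $c_n\ge2/9$. ∎

### A.3 Proof of Theorem 2.2

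Fix an arbitrary sequence $h=h_n$, and let $H$ be $n^3h^2\hat{\mathcal L}$ or $n^3h^2\tilde{\mathcal L}$. Lemma A.2 and (A.2) bound the covariance of $H/s$. By Lemma A.3, part (1) follows once $H/s$ is approximated.

*Step 1. Truncation.* Fix $\epsilon>0$ and let $O=\{Z>\epsilon s\}$. By (A.2),
$$nP(O)\le C\epsilon^{-2}.$$
Form $H'$ by replacing each $X_i$ with $X_iI(O_i^c)$, keeping the deterministic coefficients, and recentering. Apply Lemma A.2 with $a=AI(O^c)$. Since $nEZ_a^4\le C\epsilon^2s^4$, the variable $H'/s$ is within $C\epsilon$ of the Gaussian law with its covariance.

It suffices to prove that $E|H-H'|^2=o(s^2)$ for each fixed $\epsilon$. Indeed, the two covariances then differ by $o(s^2)$, and we may let $\epsilon\downarrow0$ after $n\to\infty$.

*Step 2. The discarded terms.* The correction terms in (2.2) contribute at most
$$Cnz^2E(A^4;O)=Cs^2E(A^4;O)=o(s^2).$$

For the triple sum, use the Efron–Stein inequality (Efron and Stein, 1981). It bounds the variance by a sum over pairs of triples with a common index. Each coincidence pattern involves $v\le5$ variables and contributes at most a constant times
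$$\mu\{I(O_{u_1})A_{u_1}A_{u_2}A_{u_3}A_{u_4}\},\qquad\mu(f)=n^vE\{f;\ \operatorname{diam}(Y_1,\dots,Y_v)\le4h\}.\tag{A.3}$$
Here $u_1,\dots,u_4$ index the four factors of $X$. By (A.1), $\mu(A_u^4)\le s^2$ for each $u$.

If all four indices coincide, then $v\le3$, and (A.3) is at most $nE\{A^4\Lambda^3I(O)\}$.

Otherwise choose $u_j\ne u_1$. Hölder's inequality bounds (A.3) by $s^{3/2}[\mu\{A_{u_j}^4I(O_{u_1})\}]^{1/4}$. Conditioning on $\xi_{u_j}$ gives
$$\mu\{A_{u_j}^4I(O_{u_1})\}\le nE\{A^4\Lambda^3\nu(Y)\},\qquad\nu(y)=nP(O,\ |Y-y|\le4h).$$

It remains to show that $nE(A^4\Lambda^3\omega)=o(s^2)$ for $\omega=I(O)$ and for $\omega=\nu(Y)$. Both are bounded by a constant $C_\epsilon$.

Fix $J\ge1$. For any $y$, consider the points $y'$ with $|y'-y|\le4h$ and $\Lambda(y')\le J$. They lie within $8h$ of one another, so together they have probability at most $J/n$. By Fubini's theorem, both choices of $\omega$ satisfy
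$$E(\omega;\ \Lambda\le J)\le JP(O)\to0.$$
Since $\omega$ is bounded and $A^4$ is integrable, $E(A^4\omega;\Lambda\le J)\to0$. As $s^2\ge n$,
$$nE(A^4\Lambda^3\omega)\le C_\epsilon s^2/J+nJ^3E(A^4\omega;\ \Lambda\le J)=C_\epsilon s^2/J+o(s^2).$$
Letting $J\to\infty$ proves (1).

*Step 3. Part (2).* The average of $X_iX_j^\tau K_{il}K_{jl}$ over distinct indices is a U-statistic with mean $D_h$. Its Hájek projection is the sample average of
$$X\eta_h(Y)^\tau+\eta_h(Y)X^\tau+r_h(Y)^{\otimes2}-3D_h.$$
The corresponding $\kappa$ equals $E\eta_h(Y)$. Substitution in (2.2) gives $\psi_h$.

By Hoeffding's decomposition (Serfling, 1980, Chapter 5), the remainder has second moment at most $C(n^{-2}\zeta_2+n^{-3}\zeta_3)$. Here $\zeta_j$ is the expected product of the norms of two symmetrized kernels sharing $j$ variables. By (A.1),
$$\zeta_j\le Ch^{-4}n^{j-5}E(A^4\Lambda^{5-j}).$$
Since $\rho_n=E(\Lambda^3A^4)/E(\Lambda^4A^4)$, the remainder has second moment at most $C\rho_n\sigma_n^2$.

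The terms of $n^3h^2\mathbf T$ with a repeated index involve at most two variables. By (A.1), their sum has mean of norm at most $CnE(\Lambda A^2)$. By the Efron–Stein inequality and (A.1), its variance is at most $CnE(\Lambda^2A^4)$. Consequently,
$$E|\hat{\mathcal L}-c_n\tilde{\mathcal L}|^2\le C\rho_n\sigma_n^2,\qquad|\bar D_h-c_nD_h|\le C(nh)^{-1}E(\gamma_hA^2).$$
Finally, $1-c_n\le3/n$, $\rho_n\ge1/(n+1)$ and $|D_h|\le CE(\gamma_h^2A^2)\le Ch^{-1}E(\gamma_hA^2)$. These bounds complete the proof. ∎

### A.4 Proof of Theorem 2.3

*Part (1).* Since $z^4\le E(\Lambda^8A^8)$, we have $nEZ^4\le CnE(\Lambda^8A^8)=Cs^4\Delta_n^2$. The constant now depends on $EA^8$. Apply Lemmas A.2 and A.3, and note that $\Delta_n\ge n^{-1/2}$.

*Part (2).* Regard $\Lambda$ as a function of $y$. One half of the interval $[y-8h,y+8h]$ has probability at least $\{\Lambda(y)-1\}/(2n)$. At every point of that half, $\Lambda\ge\Lambda(y)/2$. Together with $nE\Lambda^4\ge1$, this gives
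$$\sup_y\Lambda(y)^5\le64\,nE\Lambda^4.$$
Therefore
$$\Delta_n^2\le C_0\frac{\sup_y\Lambda(y)^4}{nE\Lambda^4}\le64^{4/5}C_0(nE\Lambda^4)^{-1/5}\le64^{4/5}C_0n^{-1/5}.$$

*Part (3).* Choose a unit interval of positive probability and divide it into pieces of length at most $h$. The Cauchy–Schwarz inequality gives $P(|Y-Y'|\le8h)\ge c\min(h,1)$. Under (A4) it follows that
$$\sup\gamma_h\asymp E\gamma_h\asymp\min(1,h^{-1})+(nh)^{-1},\tag{A.4}$$
with constants depending on the law. This proves (3).

*Part (4).* Let the first coordinate $X^{(1)}$ be uniform on $\{-1,1\}$, and let the other coordinates be independent standard normal variables. Put $\lambda=n^{1/5}$ and $h=n^{-3}$. Given $X$, let $Y=0$ with probability $(1+X^{(1)})\lambda/n$, and otherwise let $Y$ be uniform on $[1,2]$.

Then $\Sigma=I_p$, condition (A3) holds with $B$ the first coordinate vector, and $A$ is independent of $Y$. Also $s^2\sim2nEA^4$.

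Let $N$ be the number of zero responses, which is binomial with mean $\lambda$. All these observations have $X^{(1)}=1$. Close pairs and triples of nonzero responses contribute $O(n^2h+n^3h^2)=O(1/n)$ in $L^1$. Up to this error,
$$n^3h^2\hat T_{11}=K(0)^2(N^3+n-N).$$
In the $(1,1)$ entry of (2.2), the covariance correction vanishes, because $\bar D_h$ is diagonal and $(X^{(1)})^2=1$. The correction involving $\kappa$ is $O(\lambda^3n^{-1/2})$ in $L^1$ after multiplication by $n^3h^2$.

Put $\zeta=(N-\lambda)/\sqrt\lambda$. Expanding $N^3$ gives, in $L^1$,
$$\hat{\mathcal L}_{11}/\sigma_n=u_n\{\zeta+\lambda^{-1/2}(\zeta^2-1)\}+O(\lambda^{-1}),\qquad u_n=3K(0)^2\lambda^{5/2}/s\to u>0.$$
The binomial characteristic function gives
$$E\sin(u_n\zeta)\sim-\tfrac16u^3e^{-u^2/2}\lambda^{-1/2}.$$
Moreover, $E\{(\zeta^2-1)\cos(u_n\zeta)\}\to-u^2e^{-u^2/2}$. Taylor's formula therefore yields
$$E\sin(\hat{\mathcal L}_{11}/\sigma_n)\sim-\tfrac76u^3e^{-u^2/2}n^{-1/10}.$$
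The sine has mean zero under every centered Gaussian law. The constant in Lemma A.3 is uniform over this family, so (4) follows. ∎

### A.5 Proof of Theorem 2.4

*Part (1).* By (A.4), $\sigma_n\asymp n^{-1/2}$ and $\rho_n=O\{1/(nh)\}$. Since $g$ is bounded, $\int|r|^4\le\|g\|_\infty^3E|X|^4$. Hence $r_h\to r$ and $\eta_h=K_h*(gr_h)\to gr$ in $L^4(dy)$, and so also in $L^4(g\,dy)$.

It follows that $D_h\to D_B$ and $\psi_h\to\psi_0$ in $L^2$. Theorem 2.2(2), Lemma A.3 and the ordinary central limit theorem give (1).

*Part (2).* When $nh\to\infty$, we have $\bar V_h-V_h=O\{1/(nh)\}$. Sufficiency therefore follows from (1).

For necessity, take a nonzero $e\perp S(B)$ and put $W=e^\tau\Sigma^{-1}X$. Then $E(W\mid Y)=0$, $e^\tau V_Be=0$ and $e^\tau\mathcal He=0$. Since $hK_h^2*g\to g\int K^2$ in $L^2(dy)$, formula (2.1) gives
$$e^\tau\bar V_he=\frac{E\{W^2g(Y)\}\int K^2+o(1)}{nh}+\frac{K(0)^2EW^2}{(nh)^2}.$$
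Both coefficients are positive.

Suppose $nh$ is bounded along a subsequence. Then $\sigma_n=O\{n^{-1/2}(nh)^{-2}\}$, so $\sqrt n\,e^\tau\hat V_he\to\infty$ in probability along it. This contradicts the assumed convergence, so $nh\to\infty$.

Now part (1) applies. Both $\sqrt n(\hat V_h-\bar V_h)$ and $\sqrt n(\hat V_h-V_B)$ converge to $\mathcal H$, so $\sqrt n(\bar V_h-V_B)\to0$. The displayed formula then forces $nh^2\to\infty$. Hence also $\sqrt n(V_h-V_B)\to0$.

*Part (3).* The convergence in law follows from (1) and Proposition 2.1. If $h=1/n$, then $\gamma_h\le1+16L$, so $\sigma_n\le Cn^{-1/2}$. The bias is at most $Cn^{-t}$. Lemmas A.2 and A.3 give the stated bound, with uniform constants. ∎

### A.6 Proof of Theorem 2.5

Let $X\sim N(0,I_p)$, and consider conditional densities
$$f(y\mid x)=g(y)+q(y)\tanh x^{(1)},\qquad\int q=0.$$
Then $Y$ has density $g$. The only nonzero coordinate of $r$ is $c_0q$, where $c_0=E(X^{(1)}\tanh X^{(1)})>0$. The $(1,1)$ entry of $V_B$ is $c_0^2\int q^2g$.

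Choose a smooth, compactly supported density $g_0$ and a smooth function $q_0$ with $\int q_0=0$ and $|q_0|\le g_0/2$. Take both to be constant and positive on $[0,1]$. Let $\chi\ne0$ be smooth, supported in $(0,1)$ and antisymmetric about $1/2$. Put
$$k=\lceil n^{2/(2t+1)}\rceil\ge n,\qquad\chi_\omega(y)=\sum_{j=0}^{k-1}\omega_j\chi(ky-j),\qquad\omega_j=\pm1.$$
Let $b=ck^{-\alpha}$. Set $(a_1,a_2)=(ck^{-\beta},0)$ if $\beta<\alpha$, and $(a_1,a_2)=(0,b)$ otherwise. Consider the two families
$$g=g_0+a_1\chi_\omega,\qquad q=q_0+(a_2\pm b)\chi_\omega.$$
For small $c$, these define conditional densities. They satisfy (A5) with a common $L$, because $\|\nabla_u\chi_\omega\|_{L^2}\le C\min(1,k|u|)$.

Odd powers of $\chi_\omega$ integrate to zero. Thus $\int q^2g$ is constant within each family, and the two values differ by
$$4b\{g_0(0)a_2+q_0(0)a_1\}\int\chi^2\asymp c^2k^{-t}.$$

Mix each family over independent uniform signs. Condition on the predictors, on the responses outside $[0,1]$, and on the bin $[j/k,(j+1)/k)$ containing each remaining response. This information has the same law under all hypotheses. Given it, the bins are independent.

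In a bin with $N$ observations, the responses have density
$$p_\pm=\frac12\sum_{\omega=\pm1}\prod_{i=1}^N\{1+\omega(F_i\pm G_i)\}$$
relative to the uniform law. Here $|F_i|\le C(a_1+a_2)$ and $|G_i|\le Cb$. For small $c$, we have $|F_i|+|G_i|\le1/2$, so $p_\pm\ge2^{-N}$.

Every monomial in $p_+-p_-$ has even degree and an odd number of factors $G_i$. It therefore contains a product $F_iG_j$ with $i\ne j$. Hence
$$|p_+-p_-|\le Cc^2k^{-t}N^22^NI(N\ge2).$$
The squared Hellinger distance in this bin is at most $Cc^4k^{-2t}N^48^NI(N\ge2)$. Since $N$ is binomial with mean at most $n/k\le1$, its expectation is at most $Cc^4k^{-2t}(n/k)^2$.

Summing over bins bounds the squared Hellinger distance between the mixtures by $Cc^4n^2k^{-1-2t}\le Cc^4$. For small $c$, their total variation distance is at most $1/2$. The two-hypothesis testing bound proves the theorem. ∎

### A.7 Proof of Theorem 2.6

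Let $f(x)=1/x$ for $x\ge\lambda_k-\ell_n/3$, let $f(x)=0$ for $x\le\lambda_{k+1}+\ell_n/3$, and interpolate linearly between. Since $\lambda_k\ge\ell_n$, the Lipschitz constant of $f$ is at most $C\ell_n^{-2}$. The same constant applies to symmetric matrices in Frobenius norm, as is seen by expanding in the two eigenbases.

Put $G=\tilde V_h-V_h$, which is $O_P(\sigma_n)$. With probability tending to one, $|G|\le\ell_n/3$, and then $\tilde P=f(\tilde V_h)\tilde V_h$. Since $V_he=0$ and $f(V_h)=R_h$,
$$\tilde Pe=f(\tilde V_h)Ge=R_hGe+O_P(\sigma_n^2/\ell_n^2).$$
The operator norm of $\ell_nR_h$ is at most one, so Theorem 2.2 gives the first claim.

Under the additional condition, $\bar V_h-V_h=o(\sigma_n)$, and the same argument applies to $\hat V_h$. For the last assertions, use $V_h\to V_B$, which implies $R_h\to V_B^+$, together with Theorem 2.4(1). ∎

### A.8 Proof of Proposition 3.1

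Put $U=b_0^\tau X$. Independence and symmetry give $E(X\mid U)=b_0U$, so (A3) holds. Also $\Sigma=(4/3)I_p$, $EU^2=4/3$ and $EU^4=20/3$.

Let $\vartheta(u)=(2\pi)^{-1}\{1+2\sum_{j\ge1}e^{-j^2/2}\cos ju\}$ be the wrapped normal density. It is bounded above and away from zero. For $|y|<1$,
$$f(y\mid X)=(1-y^2)^{-1/2}\{\vartheta(\arcsin y-U)+\vartheta(\pi-\arcsin y-U)\}.$$
Hence $g(y)\asymp(1-|y|)^{-1/2}$, $E(A^4\mid Y)\le C$ and $E\{(e^\tau X)^2\mid Y\}\ge c$.

The function $\mu(y)=E(U\mid Y=y)$ extends continuously to $[-1,1]$. The value $\mu(1)$ has the sign of
$$\sum_{j\ge1}e^{-j^2/2}\sin(j\pi/2)E(U\sin jU).$$
Since $u\sin u\ge u^2-u^4/6$, the first term is at least $(2/9)e^{-1/2}>0.13$. The second term is zero, and the others total less than $0.02$ in absolute value. Thus $\mu(1)>0$, and $\int|r|^2g=\int\mu^2g^3=\infty$.

We have $\gamma_h\asymp(1-|Y|+h)^{-1/2}$. Integration gives
$$E\gamma_h\asymp\log(1/h),\qquad E\gamma_h^2\asymp h^{-1/2},\qquad E\gamma_h^4\asymp h^{-3/2}.$$
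So $\sigma_n\asymp n^{-1/2}h^{-3/4}$, $\rho_n\to0$ and $(nh)^{-1}E(\gamma_hA^2)=o(\sigma_n)$.

Next, $|r_h(Y)|\le C\gamma_h$, so $D_h$ and $E\eta_h(Y)$ are $O(h^{-1/2})$. Since $K\ge0$ and $\mu(1)>0$, we have $b_0^\tau r_h\ge ch^{-1/2}$ on $[1-2h,1]$. It follows that $b_0^\tau\eta_h\ge ch^{-1}$ on $[1-h,1]$. Both intervals have probability of order $h^{1/2}$. Therefore, with $k=1$,
$$\ell_n\asymp h^{-1/2},\qquad E\{(e^\tau X)^2(b_0^\tau\phi_h)^2\}\ge ch^{-3/2}.$$

Now $b_0^\tau\psi_he=(9/16)(e^\tau X)(b_0^\tau\phi_h)$. By Theorem 2.2, the variance of $b_0^\tau\hat{\mathcal H}_ne$ is bounded away from zero and infinity. Moreover,
$$\sigma_n/\ell_n\asymp n^{-1/2}h^{-1/4}=n^{-5/12}.$$
Finally, $b_0^\tau\hat Pe=(b_0^\tau\hat b)(e^\tau\hat b)$ and $b_0^\tau\hat b\to1$ in probability. Theorem 2.6 completes the proof. ∎
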